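# The Price of Unknown Heterogeneity in Federated Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in a federation is often well described by a weighted combination of other clients, but the relevant clients and their weights are unknown. We determine what this ignorance costs in offline policy learning. The cost is governed by a scale-sensitive dimension that counts how many of the relevant clients have robustly linearly independent value functions. We give a single procedure under which every client competes with every weighting of the federation, including signed weightings. The additional regret does not involve the complexity of the policy class, and arbitrarily many unrelated clients affect it only through a logarithm. When the target holds no more data than the sources, the procedure is minimax optimal up to one logarithmic factor, for every binary policy class and every geometry of the relevant clients. As consequences, it adapts to any hidden subgroup of clients with low-rank or smooth latent structure, with no diversity or separation condition.

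## 1 Introduction

Offline policy learning turns logged decisions and outcomes into a personalized treatment rule. A hospital with $m$ records that learns over a class of complexity $\kappa$ can guarantee regret of order $\kappa/\sqrt m$, which is of little use when the class is rich. Carranza and Athey (2023) showed how a federation can help. If a server pools the clients with weights $\lambda$, a client's regret is at most its distribution shift from the $\lambda$-mixture plus an estimation term controlled by the skewness of $\lambda$.

However, the best weights depend on the unknown client distributions. Carranza and Athey choose them heuristically, and they ask whether the shift can be quantified so that a client may learn if participation pays. The two obvious remedies fall short. Estimating the shift by plugging in the client's own data incurs the error $\kappa/\sqrt m$ that federation was meant to avoid. Validating all weightings of $s$ clients costs $\sqrt{s/m}$, while pooling $s$ clients leaves an error of $\kappa/\sqrt{sm}$, so this argument never gives less than $\sqrt{\kappa/m}$.

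In this work, we remove this conflict and identify the true price of not knowing the weights. Suppose that every client has $m$ records and that there are $n$ records in total. Our procedure gives each client $c$ a policy whose regret satisfies, for every probability vector $\lambda$,

$$
\mathbb E R_c(\hat\pi_c)\lesssim
\underbrace{\|Q_\lambda-Q_c\|+\kappa\sqrt{\frac{\mathfrak s(\lambda\|\bar n)}{n}}}_{\text{bound for known }\lambda}
+\underbrace{\log n\cdot\inf_{\epsilon>0}\left\{\epsilon+\sqrt{\frac{1+\dim_\epsilon\{Q_k:\lambda_k>0\}}{m}}\right\}}_{\text{price of adaptation}} .
$$

Here $Q_k$ is the value function of client $k$, $\mathfrak s$ is the skewness, and $\dim_\epsilon$ is the *heterogeneity dimension* of Definition 5.2, which never exceeds the linear rank. Thus a client gains from all the data of the clients it borrows from, and pays only for the number of independent ways in which they differ. None of those clients needs to resemble the target. We extend the bound to signed weights and unequal sample sizes, and we prove that the same dimension gives a matching lower bound. These results are statistical: the procedure takes exponential time and carries no privacy guarantee.

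## 2 Related Work

**Offline Policy Learning.** Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023) developed the single-source theory. Our setting is that of Carranza and Athey (2023), who treat fixed weights using the skewness of Mohri et al. (2019). Carranza and Athey (2025) seek one policy that is robust over a given set of mixtures. Neither paper learns the weights that suit a given client.

**Multiple-Source Adaptation.** Crammer et al. (2008) select sources when their distances to the target are known. The closest result to ours is due to Mansour et al. (2021). They compete with the best mixture of $|\mathcal C|$ sources at an additive price $\tilde O(\sqrt{|\mathcal C|/n_c})$, where $n_c$ is the target's sample size, and they show that this is tight in the worst case. That price exceeds the error of local learning once $|\mathcal C|>\kappa^2$. We replace the number of sources by the dimension of the relevant ones.

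Blanchard et al. (2024) and Fermanian et al. (2026) learn convex weights for means in a Hilbert space. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) show in other models that adaptation has a cost. Low-rank task structure has been studied in parametric models, typically with diversity conditions and at most a small fraction of outlying tasks (Tripuraneni et al., 2021; Duan and Wang, 2023; Tian et al., 2023). Borrowing from a combination of dissimilar units is also the idea behind synthetic controls (Abadie et al., 2010).

**Learning from Untrusted Batches.** Qiao and Valiant (2018) and Jain and Orlitsky (2020) obtain dimension-free error when most batches have nearly the same distribution. Das et al. (2023) allow a minority of good batches in linear regression. Our plan of publishing a list and letting trusted data choose from it follows Charikar et al. (2017). In these works the good data agree with one another, whereas our relevant clients may all be far apart.

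**Techniques.** Our tournament combines Scheffé comparisons (Devroye and Lugosi, 2001) with sleeping experts (Blum and Mansour, 2007). Experts indexed by subsets of tasks appear in Koolen et al. (2012). The weight update borrows from Gaillard et al. (2014) and Catoni (2012). Our sparsification iterates the partial coloring argument of Beck (1981), and our sampling of committees is Maurey's empirical method. The notion of independence we use is classical in Banach space theory (Elton, 1983).

## 3 Preliminaries

### 3.1 Setting

Let $\mathcal X$ be a context space, $\mathcal A$ a finite action set, and $\Pi$ a class of policies $\pi:\mathcal X\to\mathcal A$. Each client $k$ in a finite set $\mathcal C$ has a distribution $\mathcal D_k$ over a context $X$ and potential outcomes $(Y(a))_{a\in\mathcal A}$.

For $f:\Pi\to\mathbb R$ we write $\|f\|=\sup_{\pi\in\Pi}|f(\pi)|$, and we assume that such suprema are measurable. Logarithms are natural, and $\lesssim$ hides universal constants. For a vector $\nu$, the symbol $|\nu|$ denotes the coordinatewise absolute value.

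### 3.2 Objective

**Definition 3.1.** The *value function* and *local regret* of client $k$ are

$$Q_k(\pi)=\mathbb E_{\mathcal D_k}[Y(\pi(X))],\qquad R_k(\pi)=\sup_{\pi'\in\Pi}Q_k(\pi')-Q_k(\pi).$$

For $\lambda\in\mathbb R^{\mathcal C}$, let $Q_\lambda=\sum_k\lambda_kQ_k$. We use the same notation for other functions indexed by clients.

We seek a policy $\hat\pi_c\in\Pi$ with small local regret for each client $c$. We measure distribution shift by $\|Q_\lambda-Q_c\|$. For mixtures with bounded rewards, this is at most a constant times the total variation distance used by Carranza and Athey (2023).

### 3.3 Data-Generating Processes

Client $k$ holds $n_k\ge4$ independent records $(X,A,Y(A))$, where the action $A$ has propensity $e_k(a|X)$. Different clients' data are independent. Put

$$n=\sum_kn_k,\qquad \bar n=(n_k/n)_{k\in\mathcal C},\qquad L=\log n .$$

Each client forms four disjoint folds of size $m_k=\lfloor n_k/4\rfloor\ge n_k/7$.

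### 3.4 Data Assumptions

**Assumption 3.2 (Local Ignorability).** There are known $B,\eta>0$ such that, for every client, $|Y(a)|\le B$, the potential outcomes are independent of $A$ given $X$, and $e_k(a|x)\ge\eta$.

We choose the unit of reward so that $3B/\eta=1$. We make no assumption relating different clients, and none on how their sample sizes grow.

## 4 Approach

### 4.1 Nuisance Parameters

Let $\mu_k(x;a)=\mathbb E[Y(a)|X=x]$ and $w_k(x;a)=1/e_k(a|x)$. On its first fold, client $k$ fits estimates, truncated so that $|\hat\mu_k|\le B$ and $0\le\hat w_k\le1/\eta$.

**Assumption 4.1.** For an independent context $X$ of client $k$,

$$\mathbb E\|\hat\mu_k(X)-\mu_k(X)\|_2^2\cdot\mathbb E\|\hat w_k(X)-w_k(X)\|_2^2\le1/n_k .$$

This is a finite-sample form of the usual product-rate condition. It holds automatically when the propensities are known.

### 4.2 Policy Value Estimator

Each record $(X,A,Y)$ in the other three folds defines a doubly robust *score function*

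$$\Gamma(\pi)=\hat\mu_k(X;\pi(X))+\big(Y-\hat\mu_k(X;A)\big)\hat w_k(X;A)\mathbf 1\{A=\pi(X)\},$$

which satisfies $\|\Gamma\|\le1$. Given the first folds, the scores of client $k$ are i.i.d. We denote their mean by $q_k$ and their average over the second fold by $\hat Q_k$.

### 4.3 Optimization Objective

The procedure of Section 6 selects data-dependent weights $\hat\lambda^c$ for each client $c$ and returns

$$\tilde Q_c=\hat Q_{\hat\lambda^c},\qquad \hat\pi_c\in\arg\max_{\pi\in\Pi}\tilde Q_c(\pi).$$

The maximum exists because $\tilde Q_c$ takes finitely many values. We have $R_c(\hat\pi_c)\le2\|\tilde Q_c-Q_c\|$, so we state our bounds for $\|\tilde Q_c-Q_c\|$. They also show that the client can estimate its regret under every policy, including any proposed global policy, to the same accuracy.

The procedure uses the following dictionary of weight vectors and code lengths:

$$\mathcal V=\{\nu\in n^{-2}\mathbb Z^{\mathcal C}:\|\nu\|_\infty\le n\},\qquad \ell(\nu)=1+5L\,|\operatorname{supp}\nu| .$$

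Each coordinate has $2n^3$ nonzero values, and $|\mathcal C|\le n/4$. Hence

$$\sum_{\nu\in\mathcal V}e^{-\ell(\nu)}=e^{-1}(1+2n^{-2})^{|\mathcal C|}\le\tfrac12 .\tag{1}$$

## 5 Regret Bounds

### 5.1 Complexity, Skewness and Dimension

**Definition 5.1 (Entropy Integral and Skewness).** Let $N_H(\epsilon,\Pi)$ be the largest $\epsilon$-covering number of $\Pi$ in normalized Hamming distance over finite lists of contexts. Set

$$\kappa=1+\int_0^1\sqrt{\log N_H(\epsilon^2,\Pi)}\,d\epsilon,\qquad 
v(\lambda)=\frac{\mathfrak s(\lambda\|\bar n)}{n}=\sum_k\frac{\lambda_k^2}{n_k}.$$

For two actions and VC dimension $d\ge1$, we have $\kappa\lesssim\sqrt d$ (Haussler, 1995).

**Definition 5.2 (Heterogeneity Dimension).** Elements $f_1,\dots,f_s$ of a normed space are *$\epsilon$-independent* if

$$\Big\|\sum_jb_jf_j\Big\|\ge\epsilon\sum_j|b_j|\quad\text{for all }b\in\mathbb R^s .$$

The *heterogeneity dimension* $\dim_\epsilon\mathcal F$ of a set $\mathcal F$ is the largest number of $\epsilon$-independent elements it contains.

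For value functions, independence says that every reweighting of the clients is noticed by some policy. The dimension is at most the linear rank, and it can be far smaller. For example, the unit ball of an infinite-dimensional Hilbert space has $\dim_\epsilon=\lfloor\epsilon^{-2}\rfloor$. Random signs give the upper bound and orthonormal vectors attain it.

### 5.2 Local Regret Bound

The following is our main result.

**Theorem 5.3 (Adaptive Local Regret Bound).** *Suppose Assumptions 3.2 and 4.1 hold. Take any client $c$, any $\lambda\in\mathbb R^{\mathcal C}$ with $\sum_k\lambda_k=1$, any nonempty set $\mathcal F$ of functions $\Pi\to[-2,2]$, and any $\epsilon>0$. With $D=1+\dim_\epsilon\mathcal F$,*

$$
\begin{aligned}
\mathbb E\|\tilde Q_c-Q_c\|\lesssim{}&\|Q_\lambda-Q_c\|+\kappa\sqrt{v(\lambda)}+L\sqrt{D\big(n_c^{-1}+v(\lambda)\big)}\\
&+\sum_k|\lambda_k|\Big(\operatorname{dist}(Q_k,\mathcal F)+L\epsilon+\sqrt{L/n_k}\Big).
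\end{aligned}
$$

*In addition, $\mathbb E\|\tilde Q_c-Q_c\|\lesssim\kappa/\sqrt{n_c}$ always holds.*

The procedure knows none of $\lambda$, $\mathcal F$, $\epsilon$ or $\kappa$. The set $\mathcal F$ is arbitrary, and the bound contains no penalty for choosing it. Taking $\mathcal F=\{Q_k:\lambda_k\ne0\}$ gives the display in the introduction. The last statement says that participation never worsens the local rate.

The proof uses unconfoundedness, overlap and Assumption 4.1 only for $c$ and the support of $\lambda$. The remaining clients need only have bounded scores, and their data may be confounded.

Theorem 5.3 rests on the following principle.

**Theorem 5.4 (Randomized Weights Bound).** *Under the same assumptions, let $\rho$ be any distribution on $\mathcal V$ and let $\nu\sim\rho$. For every client $c$,*

$$
\mathbb E\|\tilde Q_c-Q_c\|\lesssim\mathbb E_\rho\|Q_\nu-Q_c\|+\kappa\sqrt{v\big(\mathbb E_\rho|\nu|\big)+n^{-1}}+\sqrt{\mathbb E_\rho\ell(\nu)\,\big(\mathbb E_\rho v(\nu)+n_c^{-1}\big)} .
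$$

The complexity $\kappa$ multiplies the skewness of the *average* weight vector, while the cost of selection is the code length of a *single* draw. A random vector can be sparse in every draw and well spread on average. This is how the conflict described in the introduction disappears. Appendix B shows that the heterogeneity dimension always supplies such a random vector.

### 5.3 Minimax Local Regret

For the lower bound we use the *binary design*. There are two actions, logged uniformly at random with known propensities, $B=1/6$, and $\Pi$ is any class of VC dimension $d\ge1$. The target $c$ has $n_c$ records, and each of $M$ other clients has $m\ge n_c$ records.

Let $\mathcal F$ be any subset of any normed space that contains a vector of norm at least one. A set $\mathcal S$ of clients is *dominated by* $\mathcal F$ if there are $f_k\in\mathcal F$ such that

$$\Big\|\sum_{k\in\mathcal S}b_kQ_k\Big\|\le\Big\|\sum_{k\in\mathcal S}b_kf_k\Big\|\quad\text{for all }b\in\mathbb R^{\mathcal S}.$$

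This restricts the shape of the family $(Q_k)_{k\in\mathcal S}$ without revealing the functions themselves.

For $\Delta\ge0$ and an integer $1\le K\le M/4$, let $\mathcal P(\mathcal F,K,\Delta)$ consist of the federations in which some probability vector $\lambda$ on the other clients satisfies

$$\|Q_\lambda-Q_c\|\le\Delta,\qquad\sum_k\lambda_k^2\le1/K,\qquad\operatorname{supp}\lambda\text{ is dominated by }\mathcal F .$$

Define

$$
\epsilon_*=\inf_{\epsilon>0}\left\{\epsilon+\sqrt{\frac{\min(\dim_\epsilon\mathcal F,M)}{n_c}}\right\},\qquad
\Phi(x)=\min\left\{1,\ \sqrt{\frac d{n_c}},\ \Delta+\sqrt{\frac d{Km}}+x\right\}.
$$

**Theorem 5.5 (Minimax Local Regret).** *For all $\Pi,\mathcal F,K,\Delta,M,m,n_c$ as above,*

$$
\Phi(\epsilon_*)\lesssim\inf_{\hat\pi}\sup_{\mathcal P(\mathcal F,K,\Delta)}\mathbb ER_c(\hat\pi)\le\sup_{\mathcal P(\mathcal F,K,\Delta)}\mathbb ER_c(\hat\pi_c)\lesssim\Phi(L\epsilon_*).
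$$

*The infimum includes procedures that know $\mathcal F,K,\Delta$ and return policies outside $\Pi$.*

For the unit ball of $\ell_1^r$ with $r\le M$, the price is $\epsilon_*=\min\{1,\sqrt{r/n_c}\}$. The case $r=M$ is the worst case found by Mansour et al. (2021). For the Hilbert ball, the price is of order $\min\{n_c^{-1/4},\sqrt{M/n_c}\}$.

The dimension is also an obstacle in every individual federation, even when the sources are known exactly.

**Proposition 5.6 (Instance Lower Bound).** *Fix any clients $\mathcal S$, and let $s=\dim_\epsilon\{Q_k:k\in\mathcal S\}$. Suppose an estimator knows their distributions and observes $N$ records from an unknown mixture $\lambda$ of them, where $1\le N\le(s-1)/4$. Then, for some $\lambda$, its expected error in estimating $Q_\lambda$ is at least $\epsilon/2$.*

Consequently, if such an informed estimator has worst-case error below $\epsilon/2$ from $N$ records, then $s\le4N$. With equal sample sizes $m$, our procedure then competes with all mixtures of $\mathcal S$ at price $O(L\epsilon+L\sqrt{N/m})$, knowing neither $\mathcal S$ nor its distributions.

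## 6 Algorithm

The server publishes one value function $\tilde u_\nu$ for each $\nu\in\mathcal V$, and each client selects from this list. The natural choice $\tilde u_\nu=\hat Q_\nu$ is too noisy when $\nu$ is sparse. Instead, *committees* of dictionary elements propose their pooled estimate, and a tournament decides which proposal each element adopts.

A tournament has a finite set of *entrants*. Entrant $i$ has three attributes:

- a *candidate* $u_i:\Pi\to[-2,2]$ taking finitely many values;
- a *constituency* $\rho_i$, which is a finitely supported distribution over weight vectors;
- a *code length* $h_i\ge1$, where $\sum_ie^{-h_i}\le1$.

For each pair of entrants, fix $\pi_{ij}=\pi_{ji}$ maximizing $|u_i-u_j|$. With $\operatorname{sgn}0=0$, define the comparison

$$g_{ij}(f)=\operatorname{sgn}\big(u_i(\pi_{ij})-u_j(\pi_{ij})\big)\Big(f-\frac{u_i+u_j}2\Big)(\pi_{ij}).$$

Each participating client $k$ supplies $m_k$ fresh scores. With sums taken over the participating clients, put

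$$N=\sum_km_k,\quad\alpha_k=\frac{m_k}N,\quad\bar\lambda^i=\mathbb E_{\rho_i}|\nu|,\quad S_i=\sum_k\alpha_k\Big(\frac{\bar\lambda^i_k}{\alpha_k}+2\Big)^2,\quad\gamma_i=\sqrt{\frac{h_i}{NS_i}} .$$

**Algorithm 1: Tournament**

1. Set $W_0(i)=e^{-h_i}$.
2. For $t=1,\dots,N$:
   - For each $\nu$ in some constituency, define a distribution over entrants by
   $$p_{t,\nu}(j)\propto\frac{W_{t-1}(j)\,\rho_j(\nu)\,\gamma_j}{1+h_j/(2N)} .$$
   - Draw a client $k\sim\alpha$. Let $\Gamma$ be its next unused score, or $\Gamma=0$ if it has none left.
   - For each entrant $i$, compute
   $$x_t(i)=\gamma_i\,\mathbb E_{\nu\sim\rho_i}\mathbb E_{j\sim p_{t,\nu}}\,g_{ij}(\nu_k\Gamma/\alpha_k),\qquad W_t(i)=W_{t-1}(i)\,\frac{1+x_t(i)+x_t(i)^2/2}{1+h_i/(2N)} .$$
3. For each $\nu$, draw $j\sim N^{-1}\sum_tp_{t,\nu}$ and return $\tilde u_\nu=u_j$.

**Algorithm 2: Server-Side**

1. Enter every committee $i=(\nu^1,\dots,\nu^T)\in\mathcal V^T$ with $1\le T\le n$. Its constituency is the empirical distribution of the tuple, and $h_i=\ell(\nu^1)+\dots+\ell(\nu^T)$.
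2. Let $\lambda^i$ be the mean of the tuple. Set $u_i=\hat Q_{\lambda^i}$ if $\|\hat Q_{\lambda^i}\|\le2$, and $u_i=0$ otherwise.
3. Run Algorithm 1 on the third folds of all clients, and publish $(\tilde u_\nu)_{\nu\in\mathcal V}$.

**Algorithm 3: Client-Side**

1. Client $c$ enters each $\tilde u_\nu$ with code length $\ell(\nu)$, and its own $\hat Q_c$ with code length $1$. Every constituency is the point mass at the unit vector of coordinate $c$.
2. It runs Algorithm 1 alone on its fourth fold. The single output is $\tilde Q_c$.

By (1), the code lengths in both tournaments are admissible.

## 7 Examples

In both examples, $\mathcal S$ is an unknown set of $K$ clients with $m$ records each. It may be a small minority of the federation. The first example uses signed weights, and it does not require any two clients to be close.

**Corollary 7.1 (Hidden Low-Rank Subgroup).** *Suppose the value functions of $\mathcal S$ lie within distance $\delta$ of a linear space of bounded functions of dimension $r\ge1$. Then*

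$$\frac1K\sum_{c\in\mathcal S}\mathbb ER_c(\hat\pi_c)\lesssim\sqrt r\,\delta+\kappa\sqrt{\frac r{Km}}+L\sqrt{\frac rm}.$$

*In the binary design with $\delta=0$ and $r\le\min(K,d)$, every procedure has worst-case average regret $\gtrsim\min\{1,\sqrt{rd/(Km)}+\sqrt{r/m}\}$.*

**Corollary 7.2 (Hidden Smooth Subgroup).** *Suppose $Q_k(\pi)=\Psi(z_k,\pi)$ for $k\in\mathcal S$, where the $z_k\in[0,1]^p$ are arbitrary and unobserved, and each $\Psi(\cdot,\pi)$ lies in the unit Hölder ball of order $\beta>0$. Then, with a constant depending only on $p$ and $\beta$,*

$$\frac1K\sum_{c\in\mathcal S}\mathbb ER_c(\hat\pi_c)\lesssim_{p,\beta}\Big(\frac{\kappa^2}{Km}\Big)^{\beta/(2\beta+p)}+\frac L{\sqrt m}.$$

The first term has the exponent of nonparametric regression on *observed* positions. The procedure attains it for every order of smoothness without knowing the positions, $p$, $\beta$ or $\mathcal S$.

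## 8 Conclusion

We showed that a client can borrow from an unknown combination of other clients at a price set by the heterogeneity dimension of those clients alone. When the target is no larger than the sources, one procedure attains the minimax price up to a logarithm for every geometry. Appendix F discusses the consequences for participation and the questions that remain.

## A Auxiliary Results

Let $P$ be a probability measure with full support on a finite set $\mathcal J$, and let $\mathbb B$ be the unit ball of $L_2(P)$. Write $\mathcal N(G,G')$ for the number of translates of $G'$ needed to cover $G$.

A set $G\subset\mathbb R^{\mathcal J}$ *shatters* $I\subset\mathcal J$ with margin $t$ if there are levels $(y_k)_{k\in I}$ with the following property: for each $\sigma\in\{\pm1\}^I$, some $g\in G$ has $\sigma_k(g_k-y_k)\ge t$ for all $k\in I$. Let $\operatorname{fat}_t(G)$ be the largest size of such a set $I$. The next two published results hold with a universal constant $C_0\ge2$.

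**Lemma A.1 (Mendelson and Vershynin, 2003).** *If $G\subset[-1,1]^{\mathcal J}$ and $0<t<1$, then*
$$\log\mathcal N(G,t\mathbb B)\le C_0\operatorname{fat}_{t/C_0}(G)\log(2/t).$$

**Lemma A.2 (Artstein, Milman and Szarek, 2004).** *If $G$ is an origin-symmetric convex body with polar $G^\circ$ in $L_2(P)$, then*
$$\log\mathcal N(\mathbb B,C_0G^\circ)\le C_0\log\mathcal N(G,\mathbb B).$$

We also need two standard facts about the scores. The second is a version in expectation of the fixed-weight bound of Carranza and Athey (2023).

**Lemma A.3.** *(a) For every client, $\mathbb E\|q_k-Q_k\|\le n_k^{-1/2}$. (b) For every fixed $\lambda\in\mathbb R^{\mathcal C}$, $\mathbb E\|\hat Q_\lambda-q_\lambda\|\lesssim\kappa\sqrt{v(\lambda)}$.*

*Proof.* (a) By unconfoundedness,
$$q_k(\pi)-Q_k(\pi)=\mathbb E_X\big[(\hat\mu_k-\mu_k)\,e_k\,(w_k-\hat w_k)\big],$$
where each factor is evaluated at context $X$ and action $\pi(X)$. The integrand is bounded in absolute value by $\|\hat\mu_k(X)-\mu_k(X)\|_2\|\hat w_k(X)-w_k(X)\|_2$, uniformly in $\pi$. Apply Cauchy–Schwarz and Assumption 4.1.

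(b) Assume $\lambda\ne0$ and condition on the first folds. Write $\hat Q_\lambda=\sum_{i=1}^N\omega_i\Gamma_i$ as a sum over second-fold records, so that $\|\omega\|_2^2=\sum_k\lambda_k^2/m_k\le7v(\lambda)$. By symmetrization, it suffices to bound $\mathbb E\|\sum_i\varepsilon_i\omega_i\Gamma_i\|$ given the data, where the $\varepsilon_i$ are independent signs.

Let $P_i=\omega_i^2/\|\omega\|_2^2$, and list each context $X_i$ exactly $\lceil NP_i\rceil$ times. The list has length at most $2N$. If $\operatorname{Ham}$ denotes its normalized Hamming distance, then
$$\sum_i\omega_i^2\big(\Gamma_i(\pi)-\Gamma_i(\pi')\big)^2\le4\|\omega\|_2^2\sum_iP_i\mathbf 1\{\pi(X_i)\ne\pi'(X_i)\}\le8\|\omega\|_2^2\operatorname{Ham}(\pi,\pi').$$
Dudley's entropy bound therefore controls the expected supremum of the increments by a constant times $(\kappa-1)\|\omega\|_2$. One fixed policy contributes at most $\|\omega\|_2$. ∎

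## B Heterogeneity Dimension and Sparse Weights

Throughout this appendix, $\mathcal F$ is a set of functions $\Pi\to[-2,2]$ and $\epsilon\ge1/n$. We assume $D=1+\dim_\epsilon\mathcal F$ is finite, and put
$$C_1=4C_0^2,\qquad H=C_1DL,\qquad\zeta(\lambda)=\sum_k|\lambda_k|/\sqrt{n_k}.$$

### B.1 Covering Signed Sums

**Lemma B.1.** *Let $f_k\in\mathcal F$ and $b_k>0$ for $k$ in a finite set $\mathcal J$. Then $\{\pm1\}^{\mathcal J}$ can be partitioned into at most $e^H$ classes such that any $\sigma,\sigma'$ in the same class satisfy*
$$\Big\|\sum_k(\sigma_k-\sigma'_k)b_kf_k\Big\|\le C_1\epsilon\|b\|_1 .$$

*Proof.* Let $P=b/\|b\|_1$. Let $G\subset[-1,1]^{\mathcal J}$ be the closed convex hull of the vectors $\pm(f_k(\pi)/2)_{k\in\mathcal J}$, $\pi\in\Pi$.

Suppose $G$ shatters $I$ with margin $\epsilon/2$, and take $z\in\mathbb R^I$. Choose $g,g'\in G$ realizing the sign pattern of $z$ and its opposite. Then
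$$\epsilon\|z\|_1\le\sum_{k\in I}z_k(g_k-g'_k)\le\Big\|\sum_{k\in I}z_kf_k\Big\| .$$
So $(f_k)_{k\in I}$ is $\epsilon$-independent, and $\operatorname{fat}_{\epsilon/2}(G)\le D$.

Set $t=C_0\epsilon/2\ge1/n$. Then $\log\mathcal N(G,t\mathbb B)\le2C_0DL$. This follows from Lemma A.1 if $t<1$, and from $G\subset\mathbb B$ otherwise.

The body $G_1=(G+t\mathbb B)/(2t)$ satisfies $\mathcal N(G_1,\mathbb B)\le\mathcal N(G,t\mathbb B)$. By Lemma A.2, at most $e^H$ translates of $C_0G_1^\circ$ cover $\mathbb B$, which contains every sign vector. Assign each sign vector to one translate containing it.

If $\sigma,\sigma'$ share a translate, then $\sigma-\sigma'\in2C_0G_1^\circ$. Since $G\subset2tG_1$, we get $|\langle\sigma-\sigma',g\rangle_P|\le4C_0t$ for all $g\in G$. Taking $g=(f_k(\pi)/2)_k$ gives the bound $8C_0t\|b\|_1=C_1\epsilon\|b\|_1$. ∎

### B.2 Sparsification

**Proposition B.2.** *Let $0<\zeta(\lambda)\le1$, and choose $f_k\in\mathcal F$ for each $k\in\operatorname{supp}\lambda$. There is a random $\nu\in\mathcal V$ such that:*

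1. $\mathbb E|\nu|\le|\lambda|$ *coordinatewise;*
2. $\mathbb E|\operatorname{supp}\nu|\le10H$;
3. $\mathbb Ev(\nu)\le v(\lambda)+2\zeta(\lambda)^2/H$;
4. $\mathbb E\|Q_\nu-Q_\lambda\|\lesssim n^{-1}+\sum_k|\lambda_k|\big(\|Q_k-f_k\|+L\epsilon\big)$.

*Proof.* Obtain $\nu^0$ by rounding each coordinate of $\lambda$ toward zero to a multiple of $n^{-2}$. Let $\theta=\zeta(\lambda)/H$. Call a coordinate of the current vector $\nu$ *free* if $0<|\nu_k|\le\theta\sqrt{n_k}$. Starting from $\nu^0$, repeat the following step $\lceil8L\rceil$ times.

*One step.* Let $\mathcal J$ be the set of free coordinates. If $|\mathcal J|\le8H$, do nothing. Otherwise apply Lemma B.1 with $b_k=|\nu_k|$. Some class has more than $2^{|\mathcal J|}e^{-|\mathcal J|/8}$ members. By Hoeffding's inequality, a Hamming ball of radius $|\mathcal J|/4$ has at most that many points. Hence the class contains $\sigma,\sigma'$ that differ in more than $|\mathcal J|/4$ places. Draw one uniform sign $\xi$ and update
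$$\nu_k\leftarrow\nu_k+\xi\,\frac{\sigma_k-\sigma_k'}2\,|\nu_k|\qquad(k\in\mathcal J).$$

Each affected coordinate is doubled or set to zero, with equal probability. Thus $|\nu_k|$ is a martingale, which proves item 1. Coordinates that are not free never change again. The vector stays on the grid, and
$$|\nu_k|\le\max\{|\lambda_k|,2\theta\sqrt{n_k}\}\le2\sqrt n\le n .$$
So the final vector lies in $\mathcal V$.

*Support.* A nontrivial step removes at least $|\mathcal J|/8$ free coordinates in expectation. The expectation of $|\mathcal J|\mathbf 1\{|\mathcal J|>8H\}$ therefore shrinks by a factor of $7/8$ or better in every step, and it ends below $|\mathcal C|/n\le1$. The number of nonzero coordinates that are not free is at most $\zeta(\nu)/\theta$, whose mean is at most $H$ by item 1. Hence $\mathbb E|\operatorname{supp}\nu|\le9H+1\le10H$.

*Skewness.* A coordinate that is not initially free contributes at most $\lambda_k^2/n_k$ to $v(\nu)$. Any other coordinate satisfies $\nu_k^2/n_k\le2\theta|\nu_k|/\sqrt{n_k}$. Summing and using item 1 proves item 3.

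*Approximation.* Each step moves $\sum_k\nu_kf_k$ by at most $C_1\epsilon\|\nu\|_1$, and $\mathbb E\|\nu\|_1\le\|\lambda\|_1$ at every step. Hence $\mathbb E\|\sum_k(\nu_k-\nu^0_k)f_k\|\lesssim L\epsilon\|\lambda\|_1$. Replacing $f_k$ by $Q_k$ costs at most $2\sum_k|\lambda_k|\|Q_k-f_k\|$ in expectation. Finally, $\|Q_{\nu^0}-Q_\lambda\|\le|\mathcal C|/n^2\le1/n$. ∎

## C Bounding Local Regret

### C.1 Proof Sketch

We first show that the tournament serves the constituency of every entrant nearly as well as that entrant's own candidate would. We then apply this to a committee of $T$ independent draws from $\rho$. Enlarging the committee reduces the noise in its candidate. It also lengthens the committee's code by a factor of $T$, but averaging over its members reduces the variance of the comparisons. For a suitable $T$ these two effects offset each other, which gives Theorem 5.4. Theorem 5.3 follows by taking $\rho$ from Proposition B.2.

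### C.2 The Tournament

**Proposition C.1.** *Fix the entrants and a bounded function $f$. Suppose the scores supplied to Algorithm 1 are independent, have norm at most one, and have mean $q_k$ for client $k$. Then, for every entrant $i$,*

$$\mathbb E\,\mathbb E_{\nu\sim\rho_i}\|\tilde u_\nu-f\|\le3\|u_i-f\|+2\,\mathbb E_{\nu\sim\rho_i}\|q_\nu-f\|+4\sqrt{\frac{h_iS_i}N}+2\sum_k\frac{\bar\lambda^i_k}{\sqrt{m_k}} .$$

*Proof.* The map $g_{ij}$ is affine and 1-Lipschitz. It satisfies $g_{ij}=-g_{ji}$ and $|g_{ij}(f')|\le\|f'\|+2$ for all $f'$.

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ rounds. Let $q_{\nu,t}$ be the sum of $\nu_kq_k$ over the clients that still have a score at the start of round $t$. Then
$$\mathbb E_{t-1}x_t(i)=\gamma_i\,\mathbb E_{\nu\sim\rho_i}\mathbb E_{j\sim p_{t,\nu}}g_{ij}(q_{\nu,t}),\qquad\mathbb E_{t-1}x_t(i)^2\le\gamma_i^2S_i=\frac{h_i}N .\tag{2}$$

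*The total weight is a supermartingale.* The weights are positive because $1+x+x^2/2>0$. Let $Z_{t,\nu}$ be the normalizing constant of $p_{t,\nu}$. By (2),
$$
\begin{aligned}
\mathbb E_{t-1}\sum_iW_t(i)-\sum_iW_{t-1}(i)&\le\sum_i\frac{W_{t-1}(i)\,\mathbb E_{t-1}x_t(i)}{1+h_i/(2N)}\\
&=\sum_\nu Z_{t,\nu}\sum_{i,j}p_{t,\nu}(i)\,p_{t,\nu}(j)\,g_{ij}(q_{\nu,t}).
\end{aligned}
$$
The last expression vanishes by antisymmetry. Thus $\mathbb EW_N(i)\le1$, and Jensen's inequality gives $\mathbb E\log W_N(i)\le0$.

*No entrant wins by much.* For all real $x$, we have $\log(1+x+x^2/2)\ge x-x^2/2$. For $x\le0$ this follows from $1+x+x^2/2\ge e^x$, and for $x\ge0$ from $\log(1+x)\ge x-x^2/2$. Therefore
$$\log W_N(i)\ge-h_i+\sum_tx_t(i)-\frac12\sum_tx_t(i)^2-\frac{h_i}2 .$$
Taking expectations and using (2) yields
$$\mathbb E\sum_tx_t(i)\le2h_i.\tag{3}$$

*Exhausted clients.* Let $E_k$ be the number of rounds that begin with client $k$ out of scores. Let $N_k\sim\operatorname{Binomial}(N,\alpha_k)$ be the number of times it is drawn. Counting the draws made after it has run out gives
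$$\alpha_k\,\mathbb EE_k=\mathbb E(N_k-m_k)_+\le\sqrt{m_k}.$$
Hence $N^{-1}\sum_t\mathbb E\|q_{\nu,t}-q_\nu\|\le\sum_k|\nu_k|/\sqrt{m_k}$. Write $j(\nu)$ for the entrant drawn in step 3. Dividing (3) by $N\gamma_i$ and using (2), we obtain
$$\mathbb E\,\mathbb E_{\nu\sim\rho_i}\,g_{i,j(\nu)}(q_\nu)\le2\sqrt{\frac{h_iS_i}N}+\sum_k\frac{\bar\lambda^i_k}{\sqrt{m_k}} .\tag{4}$$

*From comparisons to distances.* By construction, $g_{ij}(u_i)=\frac12\|u_i-u_j\|$. The Lipschitz property gives $\|u_i-u_j\|\le2g_{ij}(q_\nu)+2\|q_\nu-u_i\|$. By the triangle inequality,
$$\|u_j-f\|\le3\|u_i-f\|+2\|q_\nu-f\|+2g_{ij}(q_\nu).$$
Set $j=j(\nu)$, take expectations, and apply (4). ∎

### C.3 Proof of Theorem 5.4

We always have $\|\tilde Q_c-Q_c\|\le3$, so we may assume $\kappa^2\le n$. Write
$$\bar\lambda=\mathbb E_\rho|\nu|,\qquad\bar\ell=\mathbb E_\rho\ell(\nu),\qquad\bar v=\mathbb E_\rho v(\nu),\qquad T=\lceil\kappa^2/\bar\ell\,\rceil\le n .$$
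Jensen's inequality and Cauchy–Schwarz give
$$v(\bar\lambda)\le\bar v,\qquad\zeta(\bar\lambda)\le\mathbb E_\rho\sqrt{|\operatorname{supp}\nu|\,v(\nu)}\le\sqrt{\bar\ell\,\bar v}.\tag{5}$$

*A random committee.* For the analysis only, draw $i=(\nu^1,\dots,\nu^T)$ from $\rho^{\otimes T}$, independently of everything else. Then $\mathbb E\rho_i=\rho$ and $\mathbb Eh_i=T\bar\ell$. The vector $\bar\lambda^i$ is an average of $T$ independent copies of $|\nu|$, so
$$\mathbb Ev(\lambda^i)\le\mathbb Ev(\bar\lambda^i)\le v(\bar\lambda)+\bar v/T .$$
Put $V=v(\bar\lambda)+n^{-1}+\bar v/T$. Since $S_i/N\le14v(\bar\lambda^i)+56/n$, Cauchy–Schwarz gives
$$\mathbb E\sqrt{h_iS_i/N}\lesssim\sqrt{T\bar\ell\,V}.$$

Because $\|q_c\|\le1$, replacing a candidate of norm above $2$ by zero does not increase its distance to $q_c$. Lemma A.3(b) and convexity of the norm therefore give
$$\mathbb E\|u_i-q_c\|\lesssim\kappa\sqrt V+\mathbb E\,\mathbb E_\rho\|q_\nu-q_c\| .$$

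*The server's tournament.* Condition on the first two folds, apply Proposition C.1 with $f=q_c$, and then average over $i$ and those folds. This gives
$$\mathbb E\,\mathbb E_\rho\|\tilde u_\nu-q_c\|\lesssim\mathbb E\,\mathbb E_\rho\|q_\nu-q_c\|+\sqrt{(\kappa^2+T\bar\ell)V}+\zeta(\bar\lambda).\tag{6}$$
The choice of $T$ ensures $\kappa^2\le T\bar\ell\le\kappa^2+\bar\ell$. Together with (5),
$$
\begin{aligned}
(\kappa^2+T\bar\ell)V&\le2(\kappa^2+\bar\ell)\big(v(\bar\lambda)+n^{-1}\big)+2\bar\ell\,\bar v\\
&\lesssim\kappa^2\big(v(\bar\lambda)+n^{-1}\big)+\bar\ell\,\big(\bar v+n_c^{-1}\big).
\end{aligned}\tag{7}
$$

*The client's tournament.* Here $N=m_c$ and $S_i=9$ for every entrant. Condition on the first three folds and the server's randomness, and apply Proposition C.1 with $f=q_c$. For each $\nu\in\mathcal V$,
$$\mathbb E\|\tilde Q_c-q_c\|\le3\,\mathbb E\|\tilde u_\nu-q_c\|+14\sqrt{\ell(\nu)/m_c}.\tag{8}$$

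Average (8) over $\nu\sim\rho$ and insert (6) and (7). By Lemma A.3(a), replacing each $q$ by the corresponding $Q$ costs at most a constant times $\zeta(\bar\lambda)+n_c^{-1/2}$. By (5), this quantity and the last term of (6) are absorbed by the last term of the theorem. ∎

### C.4 Proof of Theorem 5.3

The bound is trivial if $D=\infty$ or $\zeta(\lambda)>1$. We may also assume $\epsilon\ge1/n$, because raising $\epsilon$ to $1/n$ does not increase $D$, and $L/n\le\sqrt{L/n_k}$.

Choose $f_k\in\mathcal F$ with $\|Q_k-f_k\|\le\operatorname{dist}(Q_k,\mathcal F)+\epsilon$. Let $\rho$ be the law of the vector in Proposition B.2. We bound the three terms of Theorem 5.4.

By item 4,
$$\mathbb E_\rho\|Q_\nu-Q_c\|\lesssim\|Q_\lambda-Q_c\|+n^{-1}+\sum_k|\lambda_k|\big(\operatorname{dist}(Q_k,\mathcal F)+L\epsilon\big).$$

Since $\sum_k\lambda_k=1$, Cauchy–Schwarz gives $v(\lambda)\ge1/n$. By item 1, the second term is therefore at most $\kappa\sqrt{2v(\lambda)}$. This also absorbs the $n^{-1}$ above.

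By item 2, $\mathbb E_\rho\ell(\nu)\lesssim LH$. Item 3 then gives
$$\mathbb E_\rho\ell(\nu)\,\big(\mathbb E_\rho v(\nu)+n_c^{-1}\big)\lesssim L^2D\big(v(\lambda)+n_c^{-1}\big)+L\,\zeta(\lambda)^2 .$$
Taking square roots proves the first claim.

For the second claim, apply Proposition C.1 to the entrant $\hat Q_c$ in the client's tournament. As in (8),
$$\mathbb E\|\tilde Q_c-q_c\|\le3\,\mathbb E\|\hat Q_c-q_c\|+14/\sqrt{m_c}.$$
Lemma A.3 completes the proof. ∎

## D Lower Bounds

### D.1 A Testing Lemma

Identify the actions with $\pm1$, and let $\Pi$ shatter $x_1,\dots,x_s$. For $\sigma\in\{\pm1\}^s$ and $0\le\tau\le1/4$, define a distribution $G_{\sigma,\tau}$ as follows. The context is uniform on these points, and $Y(a)=aZ/6$, where $Z\in\{\pm1\}$ has conditional mean $\tau\sigma_j$ at $x_j$. The value function is $\pi\mapsto\frac\tau{6s}\sum_j\sigma_j\pi(x_j)$, which has norm $\tau/6$.

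**Lemma D.1.** *Let $\sigma$ be uniform. Suppose a learner sees at most $N$ records from $G_{\sigma,\tau}$, together with data independent of these records and of $\sigma$. If $\tau\le\frac14\min\{1,\sqrt{s/N}\}$, its expected regret under $G_{\sigma,\tau}$ is at least $\tau/12$.*

*Proof.* This is Assouad's argument. The regret equals $\frac\tau{3s}\#\{j:\hat\pi(x_j)\ne\sigma_j\}$. The data distributions for two sign vectors that differ in one place have KL divergence at most
$$\frac Ns\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3N\tau^2}s\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. So each sign is missed with probability at least $1/4$. ∎

### D.2 Proof of Theorem 5.5

*Upper bound.* Apply Theorem 5.3 to the set $\{Q_k:\lambda_k>0\}$. By domination, its dimension at scale $\epsilon$ is at most $\min(\dim_\epsilon\mathcal F,M)$. Also $v(\lambda)\le1/(Km)\le1/n_c$. Optimizing over $\epsilon$ gives
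$$\mathbb ER_c(\hat\pi_c)\lesssim\Delta+\sqrt{d/(Km)}+L\epsilon_*+L/\sqrt{n_c}.$$
Since $\dim_\epsilon\mathcal F\ge1$ for $\epsilon\le1$, we have $\epsilon_*\ge n_c^{-1/2}$, so the last term is absorbed. The bound $\sqrt{d/n_c}$ is the second claim of Theorem 5.3, and regret is always at most one.

*Lower bound.* We use three families of federations. Any client not mentioned has a fixed distribution with zero rewards.

*Distribution shift.* Take $s=d$ and $\tau=\frac14\min\{1,\Delta,\sqrt{d/n_c}\}$, and give the target the distribution $G_{\sigma,\tau}$. Uniform weights on any $K$ other clients show that the federation belongs to $\mathcal P(\mathcal F,K,\Delta)$. Lemma D.1 gives regret at least $\tau/12$.

*Estimation.* Take $s=d$ and $\tau=\frac14\min\{1,\sqrt{d/(2Km)}\}$. Give $G_{\sigma,\tau}$ to the target and to $K$ other clients. These $K$ clients are dominated by $\mathcal F$, with every $f_k$ equal to one vector of norm at least one. At most $2Km$ records depend on $\sigma$, so the regret is at least $\tau/12$.

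*Adaptation.* Let $\epsilon=\epsilon_*/2$ and $s_0=\min(\dim_\epsilon\mathcal F,M)$. The definition of $\epsilon_*$ implies $\sqrt{s_0/n_c}\ge\epsilon>0$. Put
$$s=\min\{s_0,d,\lfloor M/4\rfloor\}\ge\min\{d,s_0/7\},\qquad\tau=\tfrac14\min\{1,\epsilon,\sqrt{s/n_c}\}.$$
For each $j\le s$ and each sign $z$, create $\lceil K/s\rceil$ clients of *type* $(j,z)$. Their context is always $x_j$, and $Y(a)=aZ/6$ with $Z\in\{\pm1\}$ of mean $z\tau$. This uses at most $2K+2s\le M$ clients, none of which depends on $\sigma$.

Give the target $G_{\sigma,\tau}$. This is exactly the uniform mixture of the clients of types $(j,\sigma_j)$, and there are at least $K$ of them.

To check domination, take $\epsilon$-independent elements $f_1,\dots,f_s\in\mathcal F$, and associate $f_j$ with every client of type $(j,\sigma_j)$. Given coefficients $b_k$ on these clients, let $b'_j$ be their sum over type $(j,\sigma_j)$. Then
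$$\Big\|\sum_kb_kQ_k\Big\|=\frac\tau6\sum_j|b'_j|\le\epsilon\sum_j|b'_j|\le\Big\|\sum_jb'_jf_j\Big\| .$$
Only the target's records depend on $\sigma$. By Lemma D.1, the regret is at least $\tau/12\gtrsim\min\{1,\sqrt{d/n_c},\epsilon_*\}$.

The largest of the three lower bounds is at least a constant times $\Phi(\epsilon_*)$. ∎

### D.3 Proof of Proposition 5.6

Among $s$ clients with $\epsilon$-independent value functions, form $\lfloor s/2\rfloor\ge2N$ disjoint pairs. Choose one member of each pair uniformly at random, and let $\lambda$ be uniform on the chosen clients. Reveal to the estimator which client generated each record.

At least half of the pairs are never sampled. Reversing the choice in all of them gives a vector $\lambda'$ with the same posterior probability as $\lambda$, and $\|\lambda-\lambda'\|_1\ge1$. Independence gives $\|Q_\lambda-Q_{\lambda'}\|\ge\epsilon$. By the triangle inequality, the posterior expected error is at least $\epsilon/2$. ∎

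## E Proofs for the Examples

### E.1 Proof of Corollary 7.1

Let $f_k$ be a nearest point to $Q_k$ in the given linear space. Then $\|f_k\|\le2\|Q_k\|\le2$, and $\mathcal F=\{f_k:k\in\mathcal S\}$ has $\dim_\epsilon\mathcal F\le r$ for all $\epsilon>0$.

The vectors $(f_k(\pi))_{k\in\mathcal S}$, together with the all-ones vector, span a subspace of $\mathbb R^{\mathcal S}$ of dimension at most $r+1$. Let $\lambda^c$ be column $c$ of the orthogonal projection onto this subspace. Then
$$\sum_k\lambda^c_k=1,\qquad\sum_k\lambda^c_kf_k=f_c,\qquad\|\lambda^c\|_2\le1,\qquad\sum_{c\in\mathcal S}\|\lambda^c\|_2^2\le r+1 .$$
In particular, $\|Q_{\lambda^c}-Q_c\|\le2\delta\|\lambda^c\|_1$. Theorem 5.3 with $\epsilon\to0$ gives
$$\mathbb ER_c(\hat\pi_c)\lesssim\|\lambda^c\|_1\big(\delta+\sqrt{L/m}\big)+\kappa\|\lambda^c\|_2/\sqrt m+L\sqrt{r/m}.$$
The average of $\|\lambda^c\|_2$ over $c\in\mathcal S$ is at most $\sqrt{(r+1)/K}$, so the average of $\|\lambda^c\|_1$ is at most $\sqrt{r+1}$. This proves the upper bound.

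For the lower bound we use two constructions, each of rank at most $r$.

First, split $\mathcal S$ into $r$ groups of size at most $2K/r$. Give each group a distribution $G_{\sigma,\tau}$ on $d$ points, with independent signs across groups. Lemma D.1 with $N=2Km/r$ shows that each client has expected regret $\gtrsim\min\{1,\sqrt{rd/(Km)}\}$.

Second, give every client independent signs on the same $r$ points. Lemma D.1 with $N=m$ gives expected regret $\gtrsim\min\{1,\sqrt{r/m}\}$. ∎

### E.2 Proof of Corollary 7.2

The claim is trivial if $Km<\kappa^2$. Otherwise, partition $[0,1]^p$ into $J^p$ cubes of side $1/J$.

Expand $\Psi(\cdot,\pi)$ in a Taylor polynomial at the center of a cube. The value functions of the clients in that cube then lie within $O_{p,\beta}(J^{-\beta})$ of the span of the Taylor coefficients, viewed as functions of $\pi$. This span has dimension $O_{p,\beta}(1)$.

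Apply Corollary 7.1 to each occupied cube. If the cubes contain $K_1,K_2,\dots$ clients, then $\sum_j\sqrt{K_j}\le\sqrt{J^pK}$. The average regret is therefore
$$\lesssim_{p,\beta}J^{-\beta}+\kappa\sqrt{J^p/(Km)}+L/\sqrt m .$$
Choose $J=\lceil(Km/\kappa^2)^{1/(2\beta+p)}\rceil$. ∎

## F Additional Discussion

### F.1 Value of Information

Carranza and Athey (2023) compare upper bounds to argue that participation pays when distribution shift and skewness are both small. Theorem 5.5 shows that a third condition is needed when the weights are unknown.

Suppose $d\le n_c\le m$. Up to the factor $L$, the minimax regret is of smaller order than the local rate $\sqrt{d/n_c}$ exactly when all three of the following hold:

1. The shift is small: $\Delta\ll\sqrt{d/n_c}$.
2. The relevant clients hold more data than the target: $Km\gg n_c$.
3. They vary in fewer directions than the policy class can express: $\min(\dim_\epsilon\mathcal F,M)\ll d$ at some scale $\epsilon\ll\sqrt{d/n_c}$.

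### F.2 Limitations & Future Work

The procedure enumerates exponentially many committees and exchanges value functions and score-based updates. It establishes what is statistically possible, and we make no claim about computation, communication or privacy. Our guarantees hold in expectation and do not provide confidence intervals.

The bounds in Theorem 5.5 differ by a factor of $\log n$ in the adaptation term. The theorem covers probability weights and targets no larger than the sources. For signed weights, we prove near-optimality only in the low-rank model. When the target is much larger than the sources, we do not know whether the term $\sum_k|\lambda_k|\sqrt{L/n_k}$ in Theorem 5.3 is necessary.
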